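# False detections of enumerative and hierarchical MDL codes on data grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data grid models use the Minimum Description Length (MDL) principle to decide whether two numerical variables are dependent. We ask how often they report a pattern in $n$ points of pure noise, when grids of every size and shape compete. For the enumerative multinomial code, we prove that this probability is asymptotic to $\frac{3\pi^2}{4}(5\log n)^{3/2}n^{-5/2}$. Offering the hierarchical multinomial code as an alternative costs at most one bit of compression, yet we show that it raises the probability to the exact order $1/n$. Charging the hierarchical code an extra $\gamma\log n$ nats restores the enumerative asymptotics if and only if $\gamma\ge 3/2$. As an application, we determine how many variables each code can screen for pairwise dependence.

## 1 Introduction

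Exploratory analysis often examines a very large number of pairs of variables, most of them unrelated. Data grid models (Boullé, 2012) suit this task because they need no significance level. The ranks of two variables are cut into intervals, the cell counts are encoded, and a dependence is reported when some grid compresses the data better than a single cell does. The reliability of the method therefore rests entirely on the code.

Boullé (2018) proposes a hierarchical code for the counts, which splits the cells into two groups. He combines it with the usual enumerative code through a one-bit switch. The combined code is at most one bit longer than the enumerative one, and it is much shorter on peaked densities. For independent variables, he argues from Stirling's formula and from experiments that the enumerative criterion nearly always returns the single cell. The probability of the opposite outcome is not evaluated, and neither is the effect of the switch on it.

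General results do not settle these points. The no-hypercompression inequality (Grünwald, 2007) bounds the probability by the prior odds of the non-null grids, which do not decrease with $n$ and here exceed 1. Consistency cannot be taken for granted either: MDL estimators of the order of a Markov chain fail on uniform noise when the order is unrestricted (Csiszár and Shields, 2000). Consistency proofs for the maximal information coefficient, another maximum over grids, restrict the number of cells (Reshef et al., 2016; Lazarsfeld and Johnson, 2021). The closest precise results concern maximally selected chi-square statistics with one or two cuts (Miller and Siegmund, 1982; Boulesteix and Strobl, 2007) and scan statistics with a fixed number of parameters (Chan and Lai, 2006). We know of no earlier bound tending to zero for the unrestricted data grid criterion.

This paper asks whether the one-bit guarantee on compression extends to robustness. It does not. We obtain the false detection rates of both codes, with no restriction on the grids, and the penalty that closes the gap between them.

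Section 2 recalls the codes. Section 3 states and discusses the results. Section 4 applies them to the screening of many variables, and Section 5 concludes. The proofs are in the appendices.

## 2 MDL codes for data grid models

Logarithms are natural. The variables $X$ and $Y$ are independent and continuous, so the ranks of $n$ independent observations form a uniform random permutation $\sigma$. We view $\sigma$ as a set of $n$ points in $\{1,\dots,n\}^2$.

### 2.1 Data grid models

A grid cuts the ranks of $X$ into $I$ nonempty intervals, called *rows*, of lengths $r_i$. It cuts those of $Y$ into $J$ nonempty intervals, called *columns*, of lengths $c_j$. It has $m=IJ$ cells, whose counts form a table $T=(n_{ij})$. The table determines the grid through its margins. The probability that this grid produces the table $T$ is

$$h(T)=\frac{\prod_i r_i!\,\prod_j c_j!}{n!\,\prod_{i,j}n_{ij}!}.$$

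If the table is encoded with $-\log q(T)$ nats, the total code length (Boullé, 2018, formulas 37 and 68–71) is

$$\log^\star I+\log^\star J-\log q(T)+\log h(T)+2\log n!, \tag{1}$$

where $\log^\star$ is the universal code for integers (Rissanen, 1983). The null model $I=J=1$ has length $2\log^\star1+2\log n!$. Put

$$w_{IJ}=\exp(2\log^\star 1-\log^\star I-\log^\star J).$$

We only use that $0<w_{IJ}\le1$, that $w_{22}=1/4$ and that $\sum w_{IJ}<\infty$. Grids with $I=1$ or $J=1$ have $h=1$ and never beat the null model, so we take $2\le I,J\le n$.

### 2.2 Enumerative and hierarchical codes

Let $U(M,b)=1/\binom{M+b-1}{b-1}$. The enumerative code uses $q_0=U(n,m)$.

The hierarchical code partitions the cells into nonempty groups $A$ and $B$, with $m^A,m^B$ cells and $n^A,n^B$ points. We name the groups so that $n^B\le n^A$. In the version retained by Boullé (2018, Section 3.3),

$$q_A(T)=\frac{2}{m\binom{m}{m^A}}\cdot\frac{1}{n+1}\cdot U(n^A,m^A)\,U(n^B,m^B). \tag{2}$$

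### 2.3 Combined code and false detections

Fix $\gamma\ge0$ and let $\tau=n^{-\gamma}$. The combined code gives prior probability $1/(1+\tau)$ to the enumerative branch, which includes the null model, and $\tau/(1+\tau)$ to the hierarchical branch. The one-bit switch is the case $\gamma=0$.

We say that a model *wins* if its code is strictly shorter than that of the null model. By (1), the conditions for winning are

$$h(T)<w_{IJ}\,q_0\quad\text{(enumerative)},\qquad h(T)<\tau\, w_{IJ}\,q_A(T)\quad\text{(hierarchical)}. \tag{3}$$

Let $F^E_n$ be the probability that some enumerative model wins, and $F^H_n$ the probability that some hierarchical model wins. The false detection probability $F_n^C$ of the combined code satisfies

$$\max(F^E_n,F^H_n)\le F^C_n\le F^E_n+F^H_n. \tag{4}$$

## 3 Probability of false detection

### 3.1 Enumerative code

**Theorem 1.** *As $n\to\infty$,*

$$F^E_n\sim\frac{3\pi^2}{4}\,\frac{(5\log n)^{3/2}}{n^{5/2}}.$$

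*The probability that an enumerative model of any size other than $2\times2$ wins is at most $n^{-3}(\log n)^{O(1)}$.*

*Proof.* See Appendix B.1. □

By the Borel–Cantelli lemma, the enumerative criterion almost surely selects the null model for all large $n$. This proves the behavior reported by Boullé (2018).

### 3.2 Hierarchical versus enumerative code

**Theorem 2.** *For each $\gamma\ge0$ there are constants $c,C>0$ such that, for large $n$,*

$$\frac{c\,n^{-1-\gamma}}{(1+\gamma\log n)^4}\le F^H_n\le C\,n^{-1-\gamma}.$$

*Proof.* See Appendix B.2. □

Theorems 1 and 2, together with (4), answer our question.

**Corollary 1.** *With the one-bit switch, $F^C_n=\Theta(1/n)$. If $0\le\gamma<3/2$, then $F_n^C=n^{-1-\gamma+o(1)}$. If $\gamma\ge3/2$, then $F^C_n\sim F^E_n$.*

The loss can be seen on a $3\times2$ grid. Consider the $k$ points with the lowest values of $Y$. With probability of order $1/n$, the two of them with the largest values of $X$ have consecutive ranks $a+1$ and $a+2$, for some $a\le n/2$. This gives the following table.

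| | $k$ lowest ranks of $Y$ | other ranks of $Y$ |
|---|---|---|
| first $a$ ranks of $X$ | $k-2$ | $a-k+2$ |
| next two ranks | $2$ | $0$ |
| remaining ranks | $0$ | $n-a-2$ |

Table 1: A coincidence that the hierarchical code takes for a pattern.

Here $-\log h\ge2\log n+k\log2-O(\log k)$. The enumerative code spends about $5\log n$ on this table and rejects it. The hierarchical code groups the four small cells and spends only $2\log n+O(\log k)$. With the one-bit switch, it therefore accepts the table when $k$ is a large enough constant.

### 3.3 Case of the smallest grids

The constant supplied by Table 1 is very small. A second mechanism has a faster decay but a constant close to 1, and it already operates on the smallest grids.

**Theorem 3.** *With the one-bit switch, the probability that a hierarchical $2\times2$ model wins is asymptotic to*

$$\frac{\Gamma(2/3)^2}{2\,\Gamma(4/3)}\;n^{-4/3}\approx1.03\,n^{-4/3}.$$

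*Proof.* See Appendix B.3. □

These detections are caused by two points lying near the same corner of the rank plot. At $n=10^6$, the leading terms of Theorems 1 and 3 are about $4\cdot10^{-12}$ and $10^{-8}$.

### 3.4 Discussion

#### 3.4.1 Price of robustness

The choice $\gamma=3/2$ leaves the search algorithm unchanged and lengthens the combined code by at most $\frac32\log n$. This is little when a peaked pattern is present. For the best pair of the appliances energy data set ($n=19{,}735$), Boullé (2018) reports that the hierarchical code raises the relative compression gain from 0.204 to 0.315. That is a saving of about 39,000 nats, and the penalty would take back about 15.

#### 3.4.2 Scope of the results

The theorems are asymptotic and concern the exact optimum of each criterion. The upper bounds also hold for any heuristic search that compares its output with the null model. Exempting the null model from the switch bit would halve the thresholds in (3), which changes the constants but not the orders.

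## 4 Application to exploratory analysis

Suppose that all pairs among $p=p(n)\ge2$ mutually independent continuous variables are evaluated on $n$ observations.

**Corollary 2.** *Let $p^*=n^{1/2}$ for the one-bit switch. Let $p^*=n^{5/4}(\log n)^{-3/4}$ for the enumerative code and for the combined code with $\gamma\ge3/2$. The probability that some pair is reported tends to 0 if $p/p^*\to0$, and to 1 if $p/p^*\to\infty$.*

*Proof.* Given the sample of one variable, the permutations relating it to two other variables are independent and uniform. The detection events are therefore pairwise independent. Their number has mean $\binom p2F_n$, where $F_n$ is the relevant false detection probability, and its variance is at most its mean. Apply the inequalities of Markov and Chebyshev. □

With as many variables as observations, for example, the enumerative code reports no pair with probability tending to 1. The one-bit switch reports a number of pairs of order $n$.

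## 5 Conclusion

Adding the hierarchical code to the enumerative one is almost free in terms of compression, but it lowers the false detection exponent from $5/2$ to $1$. The reason is that a group of nearly empty cells becomes cheap to describe, so that a coincidence among a few points can pay for a model. A penalty of $\frac32\log n$ removes this effect, and no smaller multiple of $\log n$ does. We have not determined whether $nF_n^C$ converges for the one-bit switch, nor the rates for deeper hierarchies.

## A Bounds over all grids

Throughout, $n$ is large and $\ell=\log n$. The notation $\ell^{O(m)}$ stands for a factor between $\ell^{-Cm}$ and $\ell^{Cm}$, with $C$ an absolute constant.

For a rectangle of ranks $R$, let $n(R)$ be its number of points and $\lambda(R)=|R|/n$ the mean of that number. For cells, we write $\lambda_{ij}=r_ic_j/n$. Let $\Omega$ be the event that every rectangle satisfies

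$$|n(R)-\lambda(R)|\le\ell^2\sqrt{1+\lambda(R)}.$$

Bernstein's inequality holds for hypergeometric variables (Hoeffding, 1963, Theorem 4), and there are at most $n^4$ rectangles. Hence $P(\Omega^c)\le e^{-c\ell^2}$. On $\Omega$, separating the cases $1+\lambda\ge4\ell^4$ and $1+\lambda<4\ell^4$ gives

$$\ell^{-5}\le\frac{1+n(R)}{1+\lambda(R)}\le\ell^5. \tag{5}$$

A grid is *moderate* if $I,J\le\ell^{22}$, and *large* otherwise.

### A.1 Large grids

We show that a winning large grid almost always has many neighbors of comparable code length, so that Kraft's inequality overcounts it heavily. Dividing by the weight of a cluster of neighbors is a familiar device for scan statistics (Siegmund and Yakir, 2000).

**Lemma 1.** *The probability that a model of either kind wins with a large grid is at most $e^{-c\ell^2}$.*

*Proof.* By symmetry, assume $I>\ell^{22}$.

**Reduction to independent cells.** We use the inequality $\binom Mk^{-1}\le(M+1)(k/M)^k(1-k/M)^{M-k}$. It gives $U(M,b)\le(M+b+1)^2x^M(1-x)^b$ with $x=M/(M+b)$. Applying it to the three binomial coefficients of (2), we obtain

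$$q_A(T)\le n^{11}\prod_{i,j}f(n_{ij}),\qquad f(k)=\beta(1-x_A)x_A^k+(1-\beta)(1-x_B)x_B^k,$$

where $\beta=m^A/m$, $x_A=n^A/(n^A+m^A)$ and $x_B=n^B/(n^B+m^B)$. The same bound holds for $q_0$ with a single geometric law. In both cases $f$ is a positive, nonincreasing, log-convex probability distribution.

There are only $n^{O(1)}$ choices of $I$, $J$, $f$ and the index $j^*$ of a longest column, so we may fix them.

Consider the following experiment. Draw an $I\times J$ table with independent entries of law $f$, then order the points of each row and of each column uniformly at random. When the total is $n$, this produces a grid $g$, possibly with empty intervals, and a permutation $\sigma$. The probability of the pair is

$$Q(g,\sigma)=\frac{\prod f(n_{ij})}{n!\,h(T)}=\frac{\prod f(n_{ij})\,n_{ij}!}{\prod r_i!\,\prod c_j!}.$$

Thus $\sum_{g,\sigma}Q(g,\sigma)\le1$. For each $\sigma\in\Omega$ that has a winning model with the fixed parameters, choose one and call its grid $g_\sigma$. By (3), $1/n!\le n^{11}Q(g_\sigma,\sigma)$. It suffices to prove that $\sum_\sigma Q(g_\sigma,\sigma)\le e^{-c\ell^2}$.

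**Grids with many soft pairs.** Group the rows into pairs $(1,2),(3,4),\dots$. Call a pair *soft* if both rows are nonempty and the two points adjacent to their common cut are each alone in their cell.

In a soft pair with lengths $r\ge r'$, shift the cut by one rank into the row of length $r$. One point moves from a cell of count 1 to a cell of some count $k\ge0$. By log-convexity, this multiplies $Q$ by

$$\frac{f(0)}{f(1)}\cdot\frac{f(k+1)}{f(k)}\cdot(k+1)\cdot\frac{r}{r'+1}\ge\frac12.$$

Shifts in different pairs affect different rows, so their factors multiply. If $g_\sigma$ has $s$ soft pairs, summing over all subsets of them gives $\sum_gQ(g,\sigma)\ge(3/2)^sQ(g_\sigma,\sigma)$. The permutations with $s\ge\ell^2/24$ therefore contribute at most $(2/3)^{\ell^2/24}$.

**Grids with few soft pairs.** Let $K=\ell^5$. Call a row *irregular* if it is empty, or if its largest entry $M$ exceeds $K$ while its entry in column $j^*$ is at most $M/2$. The grid $g_\sigma$ has no irregular row, because $\sigma\in\Omega$ and $j^*$ is a longest column.

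We claim that, in the experiment, each pair is soft or contains an irregular row with probability at least $1/(4K^4)$. Let $p$ be the probability that a row is irregular. We may assume $p<1/10$.

Given $M>K$, the maximum is attained outside column $j^*$ with probability at least $1/2$, by symmetry. Given this event and the other entries, the entry in column $j^*$ has law $f$ restricted to $\{0,\dots,M\}$. As $f$ is nonincreasing, this entry is at most $M/2$ with probability at least $1/2$. Hence $P(M>K)\le4p$, and a row is nonempty with $M\le K$ with probability at least $1-5p>1/2$.

Let $S$ be a sum of $J-1$ independent variables of law $f$. The last point of a row lies in a cell of count $k\ge1$ with probability

$$Jf(k)\,E\frac{k}{k+S}\le k\,Jf(1)\,E\frac1{1+S}.$$

Summing over $k\le K$ shows that the last point is alone in its cell with probability at least $1/(2K^2)$. The same holds for the first point. Since rows are independent, the claim follows.

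There are at least $\ell^{22}/3$ independent pairs, so the expected number that are soft or contain an irregular row is at least $\ell^2/12$. By Chernoff's bound, the outcomes with no irregular row and fewer than $\ell^2/24$ soft pairs have total probability at most $e^{-\ell^2/96}$. This bounds the contribution of the remaining permutations. □

### A.2 Moderate grids

Let $i^*$ and $j^*$ be the first longest row and the first longest column. The $d=(I-1)(J-1)$ cells with $i\ne i^*$ and $j\ne j^*$ are called *inner*. Note that $m\le4d$. Define

$$V=\prod_{\text{inner}}\sqrt{1+\lambda_{ij}},\qquad G=\sum_{\text{cells }R}D(R),\qquad D(R)=n(R)\log\frac{n(R)}{\lambda(R)}-n(R)+\lambda(R).$$

**Lemma 2.** *For a fixed grid with $I,J\le\ell^{22}+1$, we have $h(T)=\ell^{O(m)}e^{-G}/V$ on $\Omega$. Moreover, $P(\Omega,\ G\ge z)\le\ell^{O(m)}e^{-z}$ for all $z$.*

*Proof.* Stirling's formula $k!=e^{O(1)}\sqrt{1+k}\,(k/e)^k$ gives

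$$h(T)=e^{O(m)}e^{-G}\left(\frac{\prod r_i\prod c_j}{n\prod(1+n_{ij})}\right)^{1/2}.$$

We have $r_{i^*},c_{j^*}=\ell^{O(1)}n$. By (5), it follows that $1+n_{ij^*}=\ell^{O(1)}r_i$ and $1+n_{i^*j}=\ell^{O(1)}c_j$. Only the inner cells remain after cancellation, and (5) gives the first statement.

The inner counts determine the table, so at most $(3\ell^2)^dV$ tables occur on $\Omega$. Summing $h(T)$ over those with $G\ge z$ gives the second statement. □

We next treat nearby grids together, in the spirit of the approximating rectangles of Walther (2010). Let $i_0$ be a row adjacent to $i^*$ and $j_0$ a column adjacent to $j^*$, chosen by a fixed rule. Let $\eta=\ell^{-9}$, and divide $[1,n]$ into $O(\ell^{10})$ bins $[(1+\eta)^k,(1+\eta)^{k+1})$. A *bundle* is the set of grids that share:

- the values $I,J,i^*,j^*$;
- the lengths $r_i$ for $i\notin\{i^*,i_0\}$ and $c_j$ for $j\notin\{j^*,j_0\}$;
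- the bins of $r_{i_0}$ and $c_{j_0}$.

Within a bundle, only one cut per axis moves, and $V$ varies by a factor of at most $2^m$.

**Lemma 3.** *For a bundle of moderate grids and any $t>0$,*

$$P(\Omega,\ \text{some grid of the bundle has }h(T)\le t)\le\ell^{O(m)}\,tV.$$

*Proof.* Let $g^*$ be the grid obtained by replacing each moving cut with its two extreme positions in the bundle. Call the interval between these positions a *window*, and call the cells of $g^*$ lying in a window *window cells*. We show that, on $\Omega$, every $g$ in the bundle satisfies

$$G(g)\le G(g^*)+O(m). \tag{6}$$

By Lemma 2, $h(T)\le t$ then implies $G(g^*)\ge-\log(tV)-O(m\log\ell)$. The tail bound of Lemma 2, applied to the single grid $g^*$, completes the proof.

For a cell $R$ of $g$, put $u_R=n(R)/\lambda(R)$. For a rectangle $R'\subset R$, put

$$\psi(R')=n(R')\log u_R-\lambda(R')(u_R-1),$$

with $0\log0=0$. The function $\psi$ is additive within $R$, and $\psi(R)=D(R)$. Also $\psi(R')\le D(R')$, since $D(R')$ is the maximum of the same expression over all values of $u_R$.

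Each $R$ consists of one non-window cell of $g^*$ and of pieces $R\cap W$, where $W$ is a window cell. Hence (6) follows if $\sum_R\psi(R\cap W)\le D(W)+O(1)$ for each $W$. At most four cells $R$ meet $W$. Each of them satisfies $\lambda(W)\le\eta\lambda(R)$, because the row window has length at most $\eta r_{i_0}\le\eta r_{i^*}$, and likewise for columns.

Suppose $\lambda(R)\ge\ell^8$. Then $\log u\le u-1$ and the definition of $\Omega$ give

$$\psi(R\cap W)\le\big(n(R\cap W)-\lambda(R\cap W)\big)(u_R-1)\le\ell^2\sqrt{1+\eta\lambda(R)}\cdot\frac{2\ell^2}{\sqrt{\lambda(R)}}\le3.$$

Suppose $\lambda(R)<\ell^8$. Then $n(R)\le2\ell^8$, so $u_R\le2\ell^8\eta/\lambda(W)\le1/(e\lambda(W))$. We also have $\lambda(W)\le1/\ell<1/e$. If there are cells of this second kind, together they contribute at most

$$n(W)\log\frac1{e\lambda(W)}+\lambda(W)\le D(W).$$

Since $D(W)\ge0$ in any case, this proves (6). □

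**Lemma 4.** *Fix $I,J\le\ell^{22}$ and a real number $1\le N\le n$.*

1. *The probability that $\Omega$ holds and an enumerative $I\times J$ model wins is at most $\ell^{O(m)}n^{-2-d/2}$.*
2. *The probability that $\Omega$ holds and a hierarchical $I\times J$ model with $N\le n^B<2N$ wins is at most $\ell^{O(m)}\,\tau\,n^{-1}N^{-1-d/2}$.*

*Proof.* For the first part, there are at most $\ell^{O(1)}n^{I+J-4}$ bundles. In each of them $V\le(2n)^{d/2}$, and $q_0\le(m/n)^{m-1}$. Apply Lemma 3 and the identity $m-1=d+I+J-2$.

For the second part, fix $A$, $i^*$ and $j^*$, at the cost of a factor $m2^m$. Let $\nu_{ij}=n$ on $A$ and $\nu_{ij}=N$ on $B$. From $U(M,b)\le(m/M)^{b-1}$ and $n^A\ge n/2$, we get

$$q_A(T)\le\ell^{O(m)}\,N\Big/\prod_{i,j}\nu_{ij}.$$

By (5), we need only consider grids with $1+\lambda_{ij}\le\ell^{O(1)}\nu_{ij}$ in every cell. Such grids satisfy

$$r_i\le\ell^{O(1)}\nu_{ij^*},\qquad c_j\le\ell^{O(1)}\nu_{i^*j},\qquad n\le\ell^{O(1)}\nu_{i^*j^*},\qquad V\le\ell^{O(m)}\prod_{\text{inner}}\nu_{ij}^{1/2}.$$

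The number of bundles that contain one of them is thus at most

$$\ell^{O(m)}\prod_{i\ne i^*,i_0}\nu_{ij^*}\prod_{j\ne j^*,j_0}\nu_{i^*j}.$$

By Lemma 3, the probability is at most

$$\frac{\ell^{O(m)}\,\tau N}{\nu_{i^*j^*}\,\nu_{i_0j^*}\,\nu_{i^*j_0}\prod_{\text{inner}}\nu_{ij}^{1/2}}\le\ell^{O(m)}\,\tau\,n^{-1}N^{-1-d/2}.\qquad\square$$

## B Proof of theorems

### B.1 Proof of Theorem 1

Since $m\le4d$, the first bound of Lemma 4 is at most $n^{-2}(\ell^C/\sqrt n)^d$. Summing over the moderate sizes with $d\ge2$ and applying Lemma 1 proves the second statement of the theorem.

It remains to treat $2\times2$ grids. We reduce the problem to an Ornstein–Uhlenbeck field, as Miller and Siegmund (1982) do for a single cut. Let $\varphi$ be the standard normal density. We use two published results.

**Strong approximation** (Tusnády, 1977; Castelle and Laurent-Bonvalot, 1998). Let $\widehat F$ be the empirical distribution function of $n$ independent uniform points in $[0,1]^2$, and let $\alpha(x,y)=\sqrt n(\widehat F(x,y)-xy)$. There is a coupling with a continuous centered Gaussian field $\mathbb B$ of covariance $(x\wedge x')(y\wedge y')-xx'yy'$ such that, for all $z>0$,

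$$P\big(\sqrt n\,\sup|\alpha-\mathbb B|>(z+C\log n)\log n\big)\le Ce^{-cz}.$$

**Gaussian extremes** (Piterbarg, 1996, Theorem 7.1, with Pickands constant $H_1=1$). Let $\xi$ be a continuous centered Gaussian field on $\mathbb R^2$ with covariance $e^{-|x-x'|-|y-y'|}$. For a finite union $S$ of closed squares, of area $|S|$,

$$P\big(\max_S\xi>u\big)\sim|S|\,u^3\varphi(u)\qquad(u\to\infty). \tag{7}$$

**Cuts near the boundary.** Write the two cuts as $ns$ and $nt$. There are $\ell^{O(1)}$ bundles, $q_0=O(n^{-3})$, and $V^2=1+n\min(s,1-s)\min(t,1-t)$. By Lemma 3, for a large enough constant $C_1$, the grids with $(s,t)$ outside $\Delta=[\ell^{-C_1},1-\ell^{-C_1}]^2$ contribute $o(n^{-5/2})$.

**Gaussian approximation.** For $(s,t)\in\Delta$, put $v^2=ns(1-s)t(1-t)$ and $Z=(n_{11}-nst)/v$. On $\Omega$, Stirling's formula gives $h(T)=(1+O(n^{-1/3}))\varphi(Z)/v$, uniformly. Also $w_{22}q_0=\frac32n^{-3}(1+O(1/n))$. Define $u=u(s,t)>0$ by

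$$\varphi(u)=\tfrac32\,v\,n^{-3}.$$

Then $u^2\sim5\ell$ uniformly on $\Delta$, and the winning condition takes the form $|Z|>u+O(n^{-1/3})$.

Take $X$ and $Y$ uniform, and let $x$ and $y$ be their order statistics of ranks $ns$ and $nt$. Then $s=x+\alpha(x,1)/\sqrt n$ and $t=y+\alpha(1,y)/\sqrt n$, so that

$$\frac{n_{11}-nst}{\sqrt n}=\alpha(x,y)-y\,\alpha(x,1)-x\,\alpha(1,y)-\frac{\alpha(x,1)\,\alpha(1,y)}{\sqrt n}.$$

Outside an event of probability $O(n^{-3})$, the following three bounds hold uniformly:

- $|\alpha(x,1)|,|\alpha(1,y)|\le\ell$, by the Dvoretzky–Kiefer–Wolfowitz inequality;
- $|\alpha-\mathbb B|=O(\ell^2/\sqrt n)$, by the strong approximation;
- $\mathbb B$ varies by $O(\ell^2n^{-1/4})$ over distances $O(\ell/\sqrt n)$, by Dudley's bound and the Borell–TIS inequality.

It follows that $Z=\xi(s,t)+O(n^{-1/5})$ on $\Delta$, where

$$\xi(s,t)=\frac{\mathbb B(s,t)-t\,\mathbb B(s,1)-s\,\mathbb B(1,t)}{\sqrt{s(1-s)t(1-t)}}.$$

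Moreover, $\xi$ and $u$ vary by $O(n^{-1/5})$ over distances $O(1/n)$. Up to $O(n^{-3})$, the probability of a win in $\Delta$ therefore lies between the two numbers

$$P\big(\max_\Delta(|\xi|-u)>\pm n^{-1/6}\big). \tag{8}$$

Shifting $u$ by $n^{-1/6}$ changes $u^3\varphi(u)$ only by a factor $1+o(1)$.

**Evaluation.** The numerator of $\xi$ has covariance $(s\wedge s'-ss')(t\wedge t'-tt')$. In the new coordinates $x=\frac12\log\frac s{1-s}$ and $y=\frac12\log\frac t{1-t}$, the field $\xi$ is therefore that of (7), and

$$\varphi(u)=\frac{3\,n^{-5/2}}{8\cosh x\,\cosh y}.$$

Tile the plane with squares of side $\varepsilon$. On each square, $\varphi(u)$ varies by a factor of at most $e^{2\varepsilon}$.

For an upper bound on (8), apply (7) to $\xi$ and to $-\xi$ on each square meeting $\Delta$, at the lowest level $u$ of the square, and add the results. The relative errors are uniform, by stationarity.

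For a lower bound, keep a fixed finite set of squares, use the highest level on each, and apply Bonferroni's inequality. The intersections are negligible for two reasons. First, applying (7) to two squares and to their union shows that both maxima exceed $u$ with probability $o(u^3\varphi(u))$. Second, increments of $\xi$ have variance at most 2. By the Borell–TIS inequality, a maximum above $u$ and a minimum below $-u$ then occur together with probability at most $e^{-u^2(1+o(1))}$.

Letting the set of squares grow, and then $\varepsilon\to0$, shows that both numbers (8) are asymptotic to

$$2\,(5\ell)^{3/2}\cdot\frac38\,n^{-5/2}\left(\int_{\mathbb R}\frac{dx}{\cosh x}\right)^2=\frac{3\pi^2}4\,(5\ell)^{3/2}\,n^{-5/2}.\qquad\square$$

### B.2 Proof of Theorem 2

**Lower bound.** Take Table 1 with $3\le k\le n/2$ and $k-2\le a\le n/2$. Let $A$ consist of the cells $(1,2)$ and $(3,2)$. Then

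$$h(T)=\frac{\binom a{k-2}}{\binom nk}\le\frac{2^{2-k}k^2}{(n-k+1)(n-k+2)},\qquad q_A(T)=\frac1{45\,(n+1)(n-k+1)\binom{k+3}3}.$$

The model thus wins whenever $k^52^{-k}\le c_1\tau$, for a small absolute constant $c_1$. Take the least such $k\ge3$. Then $k=O(1+\gamma\ell)$ and $2^{1-k}\ge c_1\tau/k^5$.

The events for different $a$ are disjoint, since $a+2$ is the largest $X$ rank among the $k$ points. Their total probability is

$$\binom{\lfloor n/2\rfloor+1}{k-1}\Big/\binom nk\sim\frac{k\,2^{1-k}}n\ge\frac{c_1\tau}{k^4\,n}.$$

**Upper bound: reduction to a light group.** Among the hierarchical models of minimal code length, choose one whose cut positions have the largest sum, and call it the *best* model. If any hierarchical model wins, the best one does.

Let $L=\lceil\ell^{C_2}\rceil$ for a large constant $C_2$. Apply Lemma 1, and sum the second bound of Lemma 4 over $N=L,2L,4L,\dots$ and over all moderate sizes. At a cost of $o(\tau/n)$, we may then assume that $\Omega$ holds and that the best model is moderate with $n^B<L$.

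Let $\kappa=\lceil\gamma\rceil+2$, and consider the $2L$ points with the $L$ lowest or $L$ highest ranks of $Y$. Let $\Omega'$ be the event that no $L$ consecutive ranks of $X$ contain more than $\kappa$ of these points, and that the same holds with $X$ and $Y$ exchanged. By a union bound, $\Omega'$ fails with probability $O(n(L^2/n)^{\kappa+1})=o(\tau/n)$.

Let $p(T,A)$ be the conditional probability, given that the table $T$ is observed on its grid, that $\Omega\cap\Omega'$ holds and $(T,A)$ is the best model. Set $p(T,A)=0$ if $T$ has an empty row or column. By (2) and (3), the remaining probability is at most

$$\frac\tau{n+1}\sum_{I,J\le\ell^{22}}w_{IJ}\sum_A\frac2{m\binom m{m^A}}\sum_{0\le N<L}E_{A,N}\,p(T,A). \tag{9}$$

Here $E_{A,N}$ averages uniformly over the tables with $N$ points in $B$ and $n-N$ points in $A$. We must show that the triple sum is bounded. The weights of the sets $A$ add up to at most 2, so a contribution of $O(n^{-1/5})$ to each expectation can be ignored.

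We use the following fact about a uniformly chosen vector of $b$ nonnegative integers with sum $M$. If $b\ge2$, one coordinate takes a prescribed value with probability at most $b/M$. If $b\ge3$, two coordinates take prescribed values with probability at most $(b/M)^2$.

In particular, some cell of $A$ has fewer than $n^{3/4}$ points with probability $O(m^2n^{-1/4})$. We discard those tables.

**Case 1: $A$ is not contained in a row or a column.** Then $A$ contains cells $(i,j)$ and $(i',j')$ with $i\ne i'$ and $j\ne j'$. The four cells in these rows and columns have $\lambda\ge n^{1/2}$, so on $\Omega$ each holds more than $L$ points. Thus $p(T,A)=0$ unless all four belong to $A$. In that case, $\Omega$ forces

$$n_{ij}/n_{ij'}=(1+O(n^{-1/3}))\,n_{i'j}/n_{i'j'}.$$

Given all entries except $n_{ij}$ and $n_{ij'}$, the entry $n_{ij}$ is uniform on $\{0,\dots,S\}$, where $S\ge n^{3/4}$. The last relation confines $n_{ij}/S$ to an interval of length $O(n^{-1/3})$. This case can therefore be ignored.

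In the remaining cases we assume, by symmetry, that $A$ lies in a column $j$. Call the points outside this column *special*. There are at most $N$ of them, and they are among the $2L$ extreme points in the definition of $\Omega'$. Choose a row $i$ meeting $A$ and an adjacent row $i'$, by a rule that depends only on $A$.

**Case 2: row $i'$ meets $A$.** Suppose that neither point adjacent to the cut between these rows is special. Shifting the cut by $\pm1$ leaves $q_A$ unchanged. Under these shifts, $h$ is proportional to the product of falling factorials $(r_i)_e\,(r_{i'})_{e'}$, where $e$ and $e'$ count the special points of the two rows. This product is log-concave in the position of the cut.

Hence either one shift shortens the code, or both preserve its length. In the latter case, one of them increases the sum of the cut positions. Either way the model is not the best.

Given $T$, the points of each row are in uniformly random order. So $p(T,A)\le2Ln^{-3/4}$, and this case can also be ignored.

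**Case 3: row $i'$ lies in $B$.** Now $r_{i'}<L$ and $m^B\ge3$. On $\Omega'$, row $i'$ has at most $\kappa$ special points. Suppose that $r_{i'}\ge2$ and that the point of row $i'$ adjacent to row $i$ is not special. Moving this point into row $i$ multiplies $h$ by at most

$$\frac{r_i+1}{n_{ij}+1}\le1+Ln^{-3/4},$$

and multiplies $q_A$ by

$$\frac{n^A+1}{n^A+m^A}\cdot\frac{N+m^B-1}N\ge\Big(1-\frac{2m}n\Big)\Big(1+\frac1L\Big).$$

This shortens the code. In the best model, therefore, either $r_{i'}=1$ or that point is special.

Let $x=n_{i'j}$, and let $y$ be the count of another fixed cell of row $i'$. Since $\kappa\ge2$, in both situations

$$p(T,A)\le\frac{\kappa}{x+1}\,\mathbb 1_{\{y\le\kappa\}}.$$

For $\mu=N/m\ge1$, we split according to whether $x<\sqrt\mu$ and obtain

$$E_{A,N}\Big[\frac{\kappa}{x+1}\mathbb 1_{\{y\le\kappa\}}\Big]=O\big(\sqrt\mu\cdot\mu^{-2}+\mu^{-1/2}\cdot\mu^{-1}\big)=O(\mu^{-3/2}).$$

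For $N<m$ we use $p\le1$. The sum over $N$ is thus $O(m)$.

The sets $A$ that are contained in a column have total weight

$$\frac2m\sum_{a=1}^IJ\binom Ia\Big/\binom{IJ}a\le\frac2m\sum_{a\ge1}J^{1-a}\le\frac4m.$$

Case 3 therefore contributes $O(\sum w_{IJ})=O(1)$ to the triple sum in (9). □

### B.3 Proof of Theorem 3

By Lemma 4, the models with $n^B\ge n^{1/4}$ contribute at most $\ell^{O(1)}n^{-11/8}=o(n^{-4/3})$. Assume from now on that $n^B<n^{1/4}$.

If $m^A\ge2$, then $q_A=O(n^{-2})$. The inner cell has the smallest mean of the four, so (5) gives $V\le\ell^{O(1)}n^{1/8}$. By Lemma 3, these models contribute at most $\ell^{O(1)}n^{-15/8}$.

Let $m^A=1$. There are four symmetric choices for $A$. Take the one whose opposite cell is $[1,r]\times[1,c]$, and let $k$ be the count of that cell. Then $r,c\le n^B=r+c-k<n^{1/4}$. The square $[1,n^{1/4}]^2$ contains three or more points with probability $O(n^{-3/2})$, so we may assume $k\le2$. Uniformly in $r$ and $c$,

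$$h(T)\sim\frac{(r)_k(c)_k}{k!\,n^k},\qquad w_{22}\,q_A(T)=\frac1{16(n+1)(n^B+1)(n^B+2)}.$$

No model wins with $k\le1$. For $k=2$, the winning condition is

$$r(r-1)\,c(c-1)\,(r+c)(r+c-1)<(1+o(1))\,n/8. \tag{10}$$

The left side increases with $r$ and $c$, so it suffices to consider the smallest box $[1,r]\times[1,c]$ containing the two points. There are $2(r-1)(c-1)$ possible pairs of points with a given smallest box, and each occurs with probability $1/(n(n-1))$.

All boxes with $r,c\ge2$ that satisfy (10) lie in $[1,n^{1/4}]^2$. Given one such pair of points, this square contains no third point with probability $1-o(1)$, and the resulting events are disjoint. With $\rho=\sqrt{n/8}$, the probability for this corner is therefore asymptotic to

$$\frac2{n^2}\sum_{(10)}(r-1)(c-1)\sim\frac2{n^2}\iint_{\substack{x,y>0\\ xy(x+y)<\rho}}xy\,dx\,dy=\frac{\rho^{4/3}}{2n^2}\int_0^1\frac{dt}{(t(1-t))^{1/3}}.$$

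The Riemann approximation is valid because the terms with $\max(r,c)>M\rho^{1/3}$ add up to $O(\rho^{4/3}/M^2)$. The last equality uses the substitution $x=zt$, $y=z(1-t)$.

The last integral equals $\Gamma(2/3)^2/\Gamma(4/3)$, and $\rho^{4/3}=n^{2/3}/4$. Two different corner squares each contain two points with probability $O(n^{-2})$. Multiplying by 4 gives the theorem. □

## References

Boulesteix, A.-L. and Strobl, C. (2007). Maximally selected chi-squared statistics and non-monotonic associations: an exact approach based on two cutpoints. *Computational Statistics & Data Analysis*, 51:6295–6306.

Boullé, M. (2012). Functional data clustering via piecewise constant nonparametric density estimation. *Pattern Recognition*, 45(12):4389–4401.

Boullé, M. (2018). Hierarchical two-part MDL code for multinomial distributions. *International Journal of Approximate Reasoning*, 103:71–93.

Castelle, N. and Laurent-Bonvalot, F. (1998). Strong approximations of bivariate uniform empirical processes. *Annales de l'I.H.P. Probabilités et statistiques*, 34(4):425–480.

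Chan, H. P. and Lai, T. L. (2006). Maxima of asymptotically Gaussian random fields and moderate deviation approximations to boundary crossing probabilities of sums of random variables with multidimensional indices. *The Annals of Probability*, 34(1):80–121.

Csiszár, I. and Shields, P. (2000). The consistency of the BIC Markov order estimator. *The Annals of Statistics*, 28(6):1601–1619.

Grünwald, P. (2007). *The minimum description length principle*. MIT Press.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Lazarsfeld, J. and Johnson, A. (2021). Consistency of the maximal information coefficient estimator. arXiv:2107.03836.

Miller, R. and Siegmund, D. (1982). Maximally selected chi square statistics. *Biometrics*, 38:1011–1016.

Piterbarg, V. (1996). *Asymptotic methods in the theory of Gaussian processes and fields*. American Mathematical Society.

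Reshef, Y., Reshef, D., Finucane, H., Sabeti, P., and Mitzenmacher, M. (2016). Measuring dependence powerfully and equitably. *Journal of Machine Learning Research*, 17.

Rissanen, J. (1983). A universal prior for integers and estimation by minimum description length. *The Annals of Statistics*, 11(2):416–431.

Siegmund, D. and Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. *Bernoulli*, 6(2):191–213.

Tusnády, G. (1977). A remark on the approximation of the sample df in the multidimensional case. *Periodica Mathematica Hungarica*, 8:53–55.

Walther, G. (2010). Optimal and fast detection of spatial clusters with scan statistics. *The Annals of Statistics*, 38(2):1010–1033.
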